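# Revisiting Trilevel Learning with Zeroth Order Constraints: A Short Proof of Non-Asymptotic Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The DTZO algorithm of Jiao, Yang and Jian treats distributed trilevel learning problems using only values of the objectives. Their main theorem bounds the number of iterations needed to reach an $\epsilon$-stationary point. We give a short, self-contained proof with the same algorithm, assumptions, step-sizes and constants. It applies one descent inequality to the unsmoothed penalty function and needs no estimates from the theory of Gaussian smoothing. It also lowers the dimension factor from $d^6$ to $d^4$ and supplies a missing justification for the second moment bound in the original proof. Since the theorem's boundedness assumption is very restrictive, we also cover runs that may leave the bounded domain. One more constant then appears, and an example shows that it cannot be dropped.

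## 1 Introduction

In trilevel learning, three optimization problems are nested inside one another. When the data are held by $N$ workers, the problem reads

$$
\begin{aligned}
\min\ &\textstyle\sum_{j=1}^N f_{1,j}(x_1,x_2,x_3)\\
\text{s.t. }&x_2=\arg\min_{x_2'}\textstyle\sum_{j=1}^N f_{2,j}(x_1,x_2',x_3)\\
&\text{s.t. }x_3=\arg\min_{x_3'}\textstyle\sum_{j=1}^N f_{3,j}(x_1,x_2',x_3'),
\end{aligned}
$$

with $x_i\in\mathbb R^{d_i}$. Jiao, Yang and Jian [1] designed DTZO for the case where no objective has an accessible gradient. For $T_1$ iterations the algorithm collects cuts that stand in for the two lower levels. It then freezes the cuts and minimizes a fixed penalty function $F$. Their Theorem 1 gives an iteration complexity of $\mathcal O(C^2/\epsilon^2+T_1)$ with an explicit $C$.

**Sources of Difficulty in the Existing Proof:** The argument in [1, Appendix A] runs to more than twenty displays. It measures the workers' progress by a Gaussian smoothing $F_\mu$ and the master's progress by $F$, and converts between the two at every iteration. For this it imports from [2] the smoothness of $F_\mu$, comparisons of values and of gradients, and a second moment bound. The last of these concerns finite differences of $F$. DTZO takes finite differences of only one summand $f$ of $F$, so its noise depends on $\nabla f$, which need not vanish where $\nabla F$ does.

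We regard the worker and master updates as a single step, equal to a gradient step on $F$ plus centered noise plus a Taylor remainder. The contributions are the following.

**1.** We prove [1, Theorem 1] from Taylor's inequality and three Gaussian moments. The gradient of $F_\mu$ never appears, and $F_\mu$ is used once, to express the result in the original constants.

**2.** The proof covers the estimator that DTZO actually uses, bounds the expected first hitting time, and gives a smaller constant.

**3.** The same inequality covers runs that are not confined to a bounded domain. We show that the size of $\nabla f$ can then no longer be ignored.

## 2 Related Work

### 2.1 Zeroth Order Optimization

The analysis of the two-point Gaussian estimator through $F_\mu$ is due to Nesterov and Spokoiny [3] and Ghadimi and Lan [2]. Writing a finite difference as a directional derivative plus a remainder is also standard. It occurs in the moment estimates of [3] and in direct analyses such as [4] and [5, Lemma 1]. Descent with separate bias and noise terms is treated in general by Ajalloeian and Stich [6]. Our Lemma 2 adapts these known ideas. Lemmas 1 and 3 are specific to DTZO: they derive the required control of $f$ from the assumptions of [1].

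### 2.2 Trilevel Learning

The closest work is [1], and we know of no other proof of its theorem. Our numbering and comparisons refer to its arXiv version. It builds on the first order cutting plane method of [7]. Later work on level-wise constraints [8] and on deeper nesting [9] concerns different algorithms that use gradients.

### 2.3 Stopping Time Method

Turning an expected decrease per step into a bound on a hitting time is a classical supermartingale argument. It is used in optimization by Blanchet et al. [10] and by Li and Wright [11], among others. We need only its simplest form.

## 3 Distributed Trilevel Zeroth Order Learning

This section recalls the parts of [1, Sec. 3] that enter the theorem. Worker $j$ holds $x_{i,j}\in\mathbb R^{d_i}$ and the master holds $z_i\in\mathbb R^{d_i}$, for $i=1,2,3$. Write

$$
w=(\{x_{i,j}\},\{z_i\})\in\mathbb R^n,\qquad n=(N+1)(d_1+d_2+d_3),\qquad d=\max_i d_i .
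$$

### 3.1 Zeroth Order Cuts and the Penalty Function

The cuts are revised every $\mathcal T$ iterations while $t<T_1$. Only the outer layer cuts $h_l\le\varepsilon_{\rm out}$ occur in the penalty function. There are finitely many of them, and by their definition in [1, Sec. 3.2.2] each has the form

$$
h_l(v)=(\text{affine function of }v)-\tfrac{L+1}{2}\|v\|^2,\qquad v=(\{x_{2,j}\},\{x_{3,j}\},z_1,z_2,z_3), \tag{1}
$$

with $L>0$. Given penalty parameters $\phi_j,\lambda_l>0$, the penalty function is $F=f+p$ with $p=q+o$, where

$$
f=\sum_j f_{1,j}(x_{1,j},x_{2,j},x_{3,j}),\qquad q=\sum_j\phi_j\|x_{1,j}-z_1\|^2,\qquad o=\sum_l\lambda_l\max\{h_l-\varepsilon_{\rm out},0\}^2 .
$$

As in the analysis of [1], $F$ is formed from the final cuts and is used in every step with $t\ge T_1$.

### 3.2 Zeroth Order Distributed Algorithm

Call each pair $b=(i,j)$ a *block*, and identify it with the coordinate subspace of $x_{i,j}$ in $\mathbb R^n$. Let $\nabla_b$ denote the component of the gradient in that subspace. Since $f$ does not involve the $z_i$, we have $\nabla f=\sum_b\nabla_bf$.

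At each iteration a fresh, independent standard Gaussian vector $u_b$ is drawn in every block. The workers and the master all evaluate their directions at $w^t$, and the theorem gives them a common step-size $\eta$. Their updates together are therefore

$$
w^{t+1}=w^t-\eta\,G(w^t,u^t),\qquad G(w,u)=\nabla p(w)+\sum_b\frac{f(w+\mu u_b)-f(w)}{\mu}\,u_b . \tag{2}
$$

## 4 Theoretical Analysis

Except in Appendix B, we condition on the first $T_1$ iterations, so that $F$ and $w^0,\dots,w^{T_1}$ are fixed. The definitions and assumptions are those of [1].

**Definition 1 (Stationarity Gap).** The gap at iteration $t$ is $\mathcal G^t=\nabla F(w^t)$.

**Definition 2 ($\epsilon$-Stationary Point).** The iterate $w^t$ is $\epsilon$-stationary if $\|\mathcal G^t\|^2\le\epsilon$. The first such $t$ is denoted by $T(\epsilon)$.

**Definition 3 ($\mu$-Smooth Approximation).** Set $F_\mu(w)=\mathbb E F(w+\mu u)$ with $u\sim\mathcal N(0,I_n)$, and $F_\mu^*=\inf F_\mu$.

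**Assumption 1 (Boundedness).**

(a) $F_\mu^*>-\infty$.

(b) The iterates lie, almost surely, in the bounded domain given by $\|x_{i,j}-x_{i,j}^*\|^2\le\alpha_i$ and $\|z_i-z_i^*\|^2\le\alpha_i$, where the star marks an optimal solution.

**Assumption 2 ($L$-smoothness).** $\|\nabla F(w)-\nabla F(w')\|\le L\|w-w'\|$ for all $w,w'$.

The constants of [1, Theorem 1] can be written as

$$
M=\max\Big\{8L(d+4),\tfrac{2(L+1)}3\Big\},\qquad \bar d=4(M+1),\qquad \Delta=\max_{t\in[T_1]}F_\mu(w^t)-F_\mu^*,
$$

$$
\bar c_i=\frac{L^2(d_i+6)^3}{4(d_i+4)}+L^2(d_i+3)^3+\bar dL(N+1)d_i,\qquad C=\sum_{i=1}^3\bar c_i+\bar d\Delta .
$$

Keeping only the last term of each $\bar c_i$ shows that

$$
C\ \ge\ C_0:=\bar d(\Delta+Ln).
$$

In [1] the parameters are set in terms of $T(\epsilon)-T_1$. They must be chosen before the run, so we write the integer $K\ge1$ for this planned number of iterations. The choice in [1] is then

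$$
\eta=\min\{1/M,\ 1/\sqrt K\},\qquad 0<\mu\le1/\sqrt K . \tag{3}
$$

**Theorem 1 (Iteration Complexity).** *Under Assumptions 1 and 2, with the parameters (3),*

$$
\frac1K\sum_{t=T_1}^{T_1+K-1}\mathbb E\|\mathcal G^t\|^2\le\frac{C_0}{\sqrt K}\le\frac{C}{\sqrt K}. \tag{4}
$$

*Moreover, $\mathbb E\,T(\epsilon)\le T_1+K$ whenever $K\ge C_0^2/\epsilon^2$. In particular, $K=\lceil C^2/\epsilon^2\rceil$ gives*

$$
\mathbb E\,T(\epsilon)\le\Big\lceil\Big(\sum_{i=1}^3\bar c_i+\bar d\big(\max_{t\in[T_1]}F_\mu(w^t)-F_\mu^*\big)\Big)^2\frac1{\epsilon^2}\Big\rceil+T_1 .
$$

**Theorem 2 (Iteration Complexity without Confinement).** *Suppose only Assumptions 1(a) and 2, and use the parameters (3). Let $\mathcal D$ be a closed set on which $\|\nabla f\|\le B$, and let $T_{\mathcal D}\le\infty$ be the first $t\ge T_1$ with $w^t\notin\mathcal D$. Put*

$$
C_B=\max\{C_0,\ \bar dB^2/5\}.
$$

*Then $\mathbb E\min\{T(\epsilon),T_{\mathcal D}\}\le T_1+K$ whenever $K\ge C_B^2/\epsilon^2$.*

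Both theorems are proved in Appendix A.

**Discussion:** The statement in [1] leaves the expectation implicit, and Theorem 1 covers both ways of inserting it. One is the expected hitting time above. The other defines $T(\epsilon)$ through $\mathbb E\|\mathcal G^t\|^2$ and takes $K=T(\epsilon)-T_1$ literally. Every term in (4) then exceeds $\epsilon$, so $T(\epsilon)<T_1+C^2/\epsilon^2$. For fixed $L$, $N$ and $\Delta$, the constant $C^2$ has order $d^6$, while $C_0^2$ has order $d^4$.

Assumption 1(b) is very strong, because (2) has Gaussian directions and no projection. As the proof of Lemma 3 shows, it forces $f$ to return to its current value at infinity along every block. Theorem 2 is therefore the more useful statement. It applies to every compact $\mathcal D$, and to $\mathcal D=\mathbb R^n$ when $f$ is Lipschitz. It always gives the rate $\mathcal O(1/\epsilon^2+T_1)$, and it keeps the original constant when $B^2\le5(\Delta+Ln)$. Appendix B shows that its dependence on $B$ cannot be removed.

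## 5 Conclusion

Once the cuts are frozen, DTZO is a perturbed gradient method for one smooth function, and one descent inequality yields its iteration complexity. This view recovers the theorem of [1] with a smaller constant. It also identifies the gradient of the first level objective as the quantity that governs the noise. As in [1], stationarity refers to the penalty function $F$.

## References

[1] Y. Jiao, K. Yang and C. Jian. Unlocking trilevel learning with level-wise zeroth order constraints: Distributed algorithms and provable non-asymptotic convergence. arXiv:2412.07138, 2024. Conference version: DTZO: Distributed trilevel zeroth order learning with provable non-asymptotic convergence. *ICML*, PMLR 267:27873–27916, 2025.

[2] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

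[3] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

[4] D. Kozak, C. Molinari, L. Rosasco, L. Tenorio and S. Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941, 2021.

[5] H. Ye. High-probability last-iterate guarantees for two-point Gaussian zeroth-order stochastic gradient descent. arXiv:2605.26547, version of June 2026.

[6] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[7] Y. Jiao, K. Yang, T. Wu, C. Jian and J. Huang. Provably convergent federated trilevel learning. *AAAI*, 38:12928–12937, 2024.

[8] Y. Jiao, K. Jiao, K. Yang, N. Aitsaadi, I. Fajjari and R. Li. First-order constrained trilevel optimization over distributed networks for robust coreset selection. arXiv:2607.27632, 2026.

[9] Y. Jiao, K. Yang and J. Huang. Federated soft poly-level learning over a distributed network with guaranteed convergence. arXiv:2611.17722, 2026.

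[10] J. Blanchet, C. Cartis, M. Menickelly and K. Scheinberg. Convergence rate analysis of a stochastic trust region method via submartingales. arXiv:1609.07428, 2016.

[11] S. Li and S. J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.

## Appendix

Appendix A contains the complete proofs. Appendix B gives an example and is not needed for them.

## A Proof of Theorems 1 and 2

We use two elementary facts. If $\nabla H$ is $\ell$-Lipschitz, then

$$
|H(w+v)-H(w)-\langle\nabla H(w),v\rangle|\le\tfrac\ell2\|v\|^2 . \tag{5}
$$

If $u\sim\mathcal N(0,I_m)$ and $a\in\mathbb R^m$, then

$$
\mathbb E\|u\|^4=m(m+2),\qquad \mathbb E\|u\|^6=m(m+2)(m+4),\qquad \mathbb E\|\langle a,u\rangle u-a\|^2=(m+1)\|a\|^2 . \tag{6}
$$

The first two are $\chi^2$ moments. The third follows by expanding the square, since rotation invariance gives $\mathbb E[\langle a,u\rangle^2\|u\|^2]=\|a\|^2\,\mathbb E\|u\|^4/m$.

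### A.1 Smoothness of the First Level Objective

**Lemma 1.** *Under Assumption 2, $\nabla f$ is $3L$-Lipschitz.*

*Proof.* Since $p$ is $C^1$, so is $f=F-p$. Given two points, add the same large vector to their $z_2$ components. This leaves $\nabla(f+q)$ unchanged, and by (1) it makes $o$ vanish near both points. Hence $\nabla(f+q)$ is $L$-Lipschitz.

The $z_1$ component of this gradient is $2\sum_j\phi_j(z_1-x_{1,j})$, so $2\sum_j\phi_j\le L$. The quadratic form $q$ therefore satisfies $0\le q(w)\le2\sum_j\phi_j\|w\|^2\le L\|w\|^2$. Thus $\nabla q$ is $2L$-Lipschitz, and the claim follows by subtraction. ∎

### A.2 The Descent Inequality

**Lemma 2.** *Suppose Assumptions 1(a) and 2, and use the parameters (3). Let $\tau\ge T_1$ be a bounded stopping time such that, almost surely,*

$$
\|\nabla f(w^t)\|^2\le\|\mathcal G^t\|^2+B^2\qquad\text{for }T_1\le t<\tau . \tag{7}
$$

*Then*

$$
\mathbb E\sum_{t=T_1}^{\tau-1}\|\mathcal G^t\|^2\le\frac{C_B}{2\sqrt K}\big(K+\mathbb E[\tau-T_1]\big). \tag{8}
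$$

*Proof.* Condition on the past at a time $t<\tau$, and write $w=w^t$ and $g=\nabla F(w)$. By (5) and Lemma 1, the direction in (2) is

$$
G=g+\sum_b\big(\langle\nabla_bf,u_b\rangle u_b-\nabla_bf\big)+\sum_br_bu_b,\qquad |r_b|\le\tfrac32L\mu\|u_b\|^2 .
$$

Different blocks are orthogonal. By (6), the first sum has mean zero and second moment at most $(d+1)\|\nabla f\|^2$. Put $\rho=MLn/(3K)$. Since $L(d+4)\le M/8$ and $\mu^2\le1/K$, (6) also gives

$$
\sum_b\mathbb E\,r_b^2\le\tfrac94L^2\mu^2(d+2)n\le\rho,\qquad \mathbb E\Big\|\sum_br_bu_b\Big\|^2\le(d+4)\rho .
$$

We now use $r_b\langle g,u_b\rangle\ge-r_b^2-\frac14\langle g,u_b\rangle^2$ for the inner product, and $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ with (7) for the norm:

$$
\mathbb E\langle g,G\rangle\ge\tfrac34\|g\|^2-\rho,\qquad \mathbb E\|G\|^2\le2(d+4)\big(\|g\|^2+B^2+\rho\big).
$$

Inserting these bounds in (5) for $F$ yields

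$$
\begin{aligned}
F(w)-\mathbb EF(w-\eta G)&\ge\eta\big(\tfrac34\|g\|^2-\rho\big)-\tfrac{M\eta^2}{8}\big(\|g\|^2+B^2+\rho\big)\\
&\ge\frac\eta2\Big(\|g\|^2-\frac{9\rho+M\eta B^2}{4}\Big)\ \ge\ \frac\eta2\Big(\|g\|^2-\frac{C_B}{2\sqrt K}\Big).
\end{aligned} \tag{9}
$$

The second inequality uses $M\eta\le1$. The third uses $9\rho+M\eta B^2\le\bar d(3Ln+B^2)/(4\sqrt K)\le2C_B/\sqrt K$.

Multiply (9) by the indicator of $\{t<\tau\}$, take expectations, and sum over $t\ge T_1$. The left side telescopes to $F(w^{T_1})-\mathbb EF(w^\tau)$. This is at most $\Delta+Ln$, because (5) gives $|F_\mu-F|\le L\mu^2n/2\le Ln/2$. Finally, $1/\eta\le(M+1)\sqrt K$ gives $\frac2\eta(\Delta+Ln)\le\frac12C_B\sqrt K$, and (8) follows. ∎

**Proof of Theorem 2.** Fix an integer $m\ge T_1$. Let $\tau$ be the first $t\ge T_1$ at which $\|\mathcal G^t\|^2\le\epsilon$, or $w^t\notin\mathcal D$, or $t=m$. Then (7) holds, and every term on the left of (8) exceeds $\epsilon$. Since $C_B/\sqrt K\le\epsilon$,

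$$
\epsilon\,\mathbb E[\tau-T_1]\le\tfrac\epsilon2\big(K+\mathbb E[\tau-T_1]\big).
$$

Hence $\mathbb E\min\{T(\epsilon),T_{\mathcal D},m\}\le\mathbb E\tau\le T_1+K$. Let $m\to\infty$. ∎

### A.3 Confined Iterates

Under Assumption 1(b), Theorem 2 already gives the rate in Theorem 1. The next lemma gives the exact constant.

**Lemma 3.** *Under the hypotheses of Theorem 1, $\|\nabla f(w^t)\|\le\|\mathcal G^t\|$ almost surely for all $t\ge T_1$.*

*Proof.* Let $S$ be the union of the supports of the laws of $w^t$ for $t\ge T_1$. It is bounded by Assumption 1(b). The map $G$ is continuous, and $u^t$ is independent of $w^t$ with full support. Therefore $w-\eta G(w,u)\in S$ for every $w\in S$ and every $u$.

In particular, $G(w,\cdot)$ is bounded for $w\in S$. By (2), this forces $f(w+\mu u_b)\to f(w)$ as $\|u_b\|\to\infty$. Two points of $S$ that differ only in block $b$ have the same limit here, so $f$ takes the same value at both.

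Fix $w\in S$, and let $w'=w-\eta\nabla p(w)\in S$ be its successor for $u=0$. Put $a=\nabla_bf(w)$. Its successor for $u_b=\theta a$, with all other directions zero, is

$$
w'-\eta\big(\theta^2\|a\|^2+O(\theta^3)\big)a .
$$

By the previous paragraph, $f$ equals $f(w')$ at this point. Letting $\theta\to0$ gives $\langle\nabla f(w'),a\rangle=0$. Summing over $b$ shows that $\nabla f(w')$ is orthogonal to $\nabla f(w)$. By Lemma 1 and $3L\eta\le\frac12$,

$$
\|\nabla f(w)\|\le\|\nabla f(w)-\nabla f(w')\|\le3L\eta\|\nabla p(w)\|\le\tfrac12\big(\|\nabla F(w)\|+\|\nabla f(w)\|\big).
$$

Rearranging proves the claim. ∎

**Proof of Theorem 1.** By Lemma 3, condition (7) holds with $B=0$ at all times. Taking $\tau=T_1+K$ in (8) gives (4). The stopping time in the proof of Theorem 2, with the condition $w^t\notin\mathcal D$ omitted, gives $\mathbb E\,T(\epsilon)\le T_1+K$ whenever $K\ge C_0^2/\epsilon^2$. ∎

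## B Discussion about Assumption 1

The proof in [1] never invokes Assumption 1(b). The following example shows that without it, no absolute constant $c$ makes $c(C^2/\epsilon^2+T_1)$ a valid bound. Probabilities here are taken over the whole run.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. For every $\epsilon\in(0,1)$ and $K\ge1$, some instance satisfying Assumptions 1(a) and 2, run with the parameters (3), has*

$$
T_1=1,\qquad \mathbb E\,C^2\le c_0,\qquad \Pr\Big[T(\epsilon)>\frac1{10\epsilon^3}\Big]\ge\frac12 .
$$

*Proof.* Take $N=12$, $d_i=1$, $\phi_j=\frac12$, $T_1=1$ and $\mathcal T=2$. No cut is generated, so $o=0$. Let $\eta$ be given by (3) with $L=13$, and put

$$
f_{1,j}=(-1)^jx_{1,j}/\eta,\qquad y_j=x_{1,j}-z_1+(-1)^j/\eta .
$$

Then $F=\frac12\sum_jy_j^2-6/\eta^2$. This quadratic is bounded below, its Hessian has norm $13$, and $F_\mu-F$ is constant. Also $\partial F/\partial x_{1,j}=y_j$. Writing $u_j^t$ for the direction in block $(1,j)$, the update (2) becomes

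$$
y_j^{t+1}=y_j^t-\eta\Big(y_j^t+\sum_ky_k^t\Big)-(-1)^j\big((u_j^t)^2-1\big).
$$

Start from $y_j^0=1$ for all $j$, which is not $\epsilon$-stationary. Then $\Delta\le\frac12\sum_j(2+(u_j^0)^2)^2$, so $\mathbb E\,C^2$ is bounded by an absolute constant.

Given the past, $\|\mathcal G^{t+1}\|^2\le\epsilon$ requires each of the twelve independent variables $(u_j^t)^2$ to lie in an interval of length $2\sqrt\epsilon$. Their density at $s>0$ is at most $(2\pi s)^{-1/2}$, so each does so with probability at most $(4/\pi)^{1/2}\epsilon^{1/4}$. Each step therefore succeeds with probability at most $(4/\pi)^6\epsilon^3<5\epsilon^3$. A union bound completes the proof. ∎

For a large enough ball $\mathcal D$, this run stays in $\mathcal D$ up to time $1/(10\epsilon^3)$ with probability at least $3/4$. Then $\mathbb E\min\{T(\epsilon),T_{\mathcal D}\}\ge1/(40\epsilon^3)$, so $B$ cannot be dropped from Theorem 2. The run is not confined almost surely, so there is no conflict with Theorem 1.

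The example also locates the step in [1] that needs Lemma 3. At $y=0$ we have $\nabla F=0$, yet the component of $G$ in block $(1,j)$ has second moment $2/\eta^2$, however small $\mu$ is. Smoothness alone therefore cannot bound this moment by a multiple of $\|\nabla F\|^2$ plus $O(\mu^2)$.
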